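\documentclass{amsart}
\usepackage[sort]{natbib}
\bibpunct[, ]{(}{)}{;}{a}{,}{,}
\usepackage{amsmath,amssymb,cmll}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{example}{Example}

\newcommand{\R}{\mathsf{R}}
\newcommand{\RM}{\mathsf{RM}}
\newcommand{\MALL}{\mathsf{MALL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\up}{{\uparrow}}

\begin{document}

\title[Mix, dictatorship, and the logic of voting rules]{Judgment Aggregation in Substructural Logics: Mix, Dictatorship, and the Logic of Voting Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which commutative substructural logics below classical logic force a dictator when judgments on the whole language are aggregated formula by formula. Collective judgments must be complete and have no inconsistent part. Each logic lies at one of two extremes. Either every independent procedure on classical profiles that is non-constant on each atom lets one individual decide all non-constant formulas, or every choice of monotone non-constant voting rules for the atoms extends to an independent and monotone procedure. Non-dictatorial extensions necessarily violate unanimity on some compound formulas. For logics with contraction, the first case holds exactly when the mix rule does. For linear and relevant logic we give explicit extensions, by showing that voting rules themselves form a model of the relevant logic $\R$. When voters may be indifferent and finite electorates are drawn from an infinite pool, a unit-free multiplicative formula is valid in this model if and only if it is a theorem of $\R$.
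\end{abstract}

\maketitle

\section{Introduction}

Judgment aggregation (JA) asks how a group can form consistent views on logically connected propositions by voting on them. The discursive dilemma shows that the majority rule does not achieve this \citep{ListPettit2002}. In classical logic, changing the rule does not help. On a sufficiently rich agenda, a procedure that decides each formula from the votes on that formula alone, and that responds to the votes at all, is a dictatorship \citep{PaulyVanHees2006,Dietrich2006}. This holds even if different formulas have different rules and unanimity is not required.

\citet{Porello2017} asked whether such impossibilities survive when the logic is weakened, and which principles of inference are responsible for them. He showed that majority voting is consistent on the additive fragments of linear and relevant logic, and that it fails once weakening or the multiplicative connectives are added. In the additive fragments, however, nothing can be inferred from two premises, so the group has no modus ponens. It remained open whether a group can vote formula by formula on the \emph{whole} language of a weak logic, and which logics allow this.

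We answer this question for all commutative substructural logics contained in classical logic. Theorem~\ref{th:main} shows that there are only two cases. In a \emph{dictatorial} logic, every independent procedure on classical profiles that is non-constant on each atom has one individual who decides all non-constant formulas. In a \emph{permissive} logic, we may prescribe any monotone non-constant rule for each atom, for instance majority, and extend this choice to a complete, consistent, independent and monotone procedure on all formulas. The extension is anonymous if the prescribed rules are. The case is determined by whether two fixed formulas can be rationally accepted together.

For logics with contraction, the criterion is a familiar rule of the sequent calculus. Such a logic is dictatorial if and only if it has \emph{mix}, that is, if and only if the union of two inconsistent multisets is always inconsistent (Corollary~\ref{cor:mix}). Thus a consequence of weakening that is much weaker than weakening itself accounts for the impossibility. Among the extensions of the relevant logic $\R$, the dictatorial ones are exactly the extensions of $\R$-mingle.

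The positive case has a cost. Our procedures decide many compound formulas regardless of the votes, and so they violate unanimity on those formulas. Some violation is unavoidable: in every logic we consider, independence and full unanimity imply dictatorship on classical profiles (Corollary~\ref{cor:unanimity}).

We then explain why linear and relevant logic are permissive. Voting rules can be combined by operations that mirror the connectives, and under these operations they form a De Morgan monoid, that is, an algebraic model of $\R$. Evaluating formulas in this algebra gives a canonical aggregation procedure for every logic contained in $\R$ (Theorem~\ref{th:sound}). Porello's results on the majority rule for additive fragments are a special case. We also prove a converse. If ballots allow indifference and finite electorates are drawn from an infinite pool, the unit-free multiplicative laws of voting rules are exactly those of $\R$ (Theorem~\ref{th:complete}). In this sense the multiplicative part of relevant logic can be derived from voting.

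Section~\ref{sec:background} fixes the logics, and Section~\ref{sec:model} the model of aggregation. Section~\ref{sec:dichotomy} proves the classification. Section~\ref{sec:canonical} constructs the canonical procedures, and Section~\ref{sec:complete} proves completeness. Section~\ref{sec:related} discusses related work, and Section~\ref{sec:conclusion} lists open problems.

\section{Background on substructural logics}\label{sec:background}

Formulas are built from a countably infinite set of atoms by the multiplicative conjunction $\otimes$, the implication $\multimap$, and the constants $\one$ and $\bot$. The language may contain further connectives, such as the additives $\with$ and $\oplus$, their units $\top$ and $\mathbf 0$, or exponentials. We put $\neg A=A\multimap\bot$. We write $\bigotimes\Gamma$ for the product of a finite multiset $\Gamma$, the empty product being $\one$, and $A^k$ for the product of $k$ copies of $A$.

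\begin{definition}\label{def:logic}
A \emph{logic} is a set $L$ of formulas, closed under substitution and modus ponens, such that:
\begin{enumerate}
\item $L$ contains the theorems of intuitionistic multiplicative linear logic;
\item the connectives have truth tables under which all members of $L$ are tautologies, where $\otimes,\multimap,\one,\bot$ are read as conjunction, implication, truth and falsity.
\end{enumerate}
\end{definition}

We fix such truth tables for each logic. We write $\Gamma\vdash A$ if $\bigotimes\Gamma\multimap A\in L$, and call $\Gamma$ \emph{inconsistent} if $\Gamma\vdash\bot$. By (1), $\vdash$ satisfies identity, exchange, cut and the usual rules for $\otimes$, $\multimap$ and $\one$. By (2), the empty multiset is consistent. We do not assume $\neg\neg A\vdash A$.

A logic may have the following principles, for all $A$ and $B$:
\[
\begin{array}{llll}
\text{weakening:} & A,B\vdash A, \qquad\qquad & \text{contraction:} & A\vdash A\otimes A,\\
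\text{mingle:} & A\otimes A\vdash A, & \text{mix:} & \bot\otimes\bot\vdash\bot.
\end{array}
\]
Weakening implies mingle, and mingle implies mix. Mix is equivalent to the rule that $\Gamma,\Delta$ is inconsistent whenever $\Gamma$ and $\Delta$ are; cf.\ \citet{FleuryRetore1994}.

We write $\MALL$ for multiplicative additive linear logic \citep{Girard1987}. The relevant logic $\R$ is its extension by contraction and by distribution of $\with$ over $\oplus$. Adding mingle to $\R$ gives $\RM$.

We use the standard soundness theorems \citep{GJKO2007,DunnRestall2002}. Take a bounded lattice with a commutative monoid operation $\otimes$, an operation $\multimap$ such that $x\otimes y\le z$ iff $x\le y\multimap z$, and an element $\bot$ such that $\neg\neg x=x$ for all $x$. A formula is \emph{valid} if its value is always at least the monoid unit. Every theorem of $\MALL$ is valid in such an algebra. If the lattice is distributive and $x\le x\otimes x$ for all $x$, the algebra is a (bounded) \emph{De Morgan monoid}, and every theorem of $\R$ is valid in it.

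\section{A model of judgment aggregation on the whole language}\label{sec:model}

Without weakening, a consistent multiset may have inconsistent parts. We therefore use the notion of robust consistency of \citet{Porello2017}. Our agenda is the whole language, with every formula available in any number of copies.

\begin{definition}
A set $J$ of formulas is \emph{robustly consistent} if no finite multiset of its members, with repetitions allowed, is inconsistent. It is \emph{complete} if it contains $A$ or $\neg A$ for every $A$. It is \emph{rational} if it has both properties. It is \emph{classical} if it is the set of formulas true under some Boolean valuation.
\end{definition}

Classical sets are rational. A rational set $J$ contains exactly one of $A$ and $\neg A$. It is also deductively closed: if $\Gamma\vdash A$ and the members of $\Gamma$ lie in $J$, then $\Gamma,\neg A$ is inconsistent, so $A\in J$. In particular $\one\in J$, $\bot\notin J$, and $J$ is closed under $\otimes$.

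\subsection{Aggregation procedures}

Let $N$ be a finite non-empty set of individuals. A \emph{profile} is a family $\J=(J_i)_{i\in N}$ of rational sets. It is classical if every $J_i$ is. We put $N_A=\{i\mid A\in J_i\}$. A \emph{procedure} $F$ maps profiles to rational sets. We also consider procedures defined only on classical profiles, as in Porello's two-logics setting.

A procedure is \emph{independent} if whether $A\in F(\J)$ depends only on $A$ and $N_A$. It is \emph{unanimous} if $N_A=N$ implies $A\in F(\J)$. A formula is \emph{constant} if it belongs to all outcomes or to none. Individual $i$ \emph{decides} $A$ if, in every profile of the domain, $A\in F(\J)$ iff $A\in J_i$.

A \emph{voting rule} is an upward closed family $W$ of subsets of $N$. It is \emph{non-constant} if $N\in W$ and $\emptyset\notin W$, and \emph{anonymous} if membership depends only on cardinality. Its \emph{dual} is
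\[
W^\perp=\{S\mid N\setminus S\notin W\}.
\]
Every member of $W$ meets every member of $W^\perp$. A family $(W_A)$ of voting rules, one for each formula, defines the map $F(\J)=\{A\mid N_A\in W_A\}$. This map is independent and monotone, and it is anonymous if all the rules are. The next lemma is the easy direction of the intersection property of \citet{NehringPuppe2007}.

\begin{lemma}\label{lem:intersection}
Suppose that $W_{\neg A}=W_A^\perp$ for all $A$, and that $S_1\cap\dots\cap S_k\ne\emptyset$ whenever $A_1,\dots,A_k$ is inconsistent and $S_m\in W_{A_m}$ for each $m$. Then $(W_A)$ defines a procedure.
\end{lemma}

\begin{proof}
Since $N_{\neg A}=N\setminus N_A$, the first condition makes every outcome complete. If an outcome contained all members of an inconsistent multiset, the second condition would give an individual who accepts them all.
\end{proof}

\begin{definition}
A logic is \emph{dictatorial} if the following holds for every $N$. For every independent procedure on classical profiles under which no atom is constant, some individual decides all non-constant formulas.

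A logic is \emph{permissive} if the following holds for every $N$. Every assignment $p\mapsto W_p$ of non-constant voting rules to the atoms extends to a family $(W_A)$ that defines a procedure on all profiles, and in which all rules are anonymous if the $W_p$ are.
\end{definition}

The negative property uses only classical individuals and does not assume monotonicity. The positive one covers all rational individuals and provides monotonicity.

\subsection{Summary of results}

Table~\ref{tab:summary} applies the results of the next section to familiar logics.

\begin{table}[h]
\begin{tabular}{|l|l|}
\hline
Logic & Aggregation on the whole language\\
\hline
Classical, intuitionistic, affine, \L ukasiewicz & dictatorial\\
$\MALL$ with mix, $\RM$ & dictatorial\\
$\R$, $\MALL$, intuitionistic $\MALL$ & permissive\\
Linear logic with exponentials & permissive\\
Uninorm logic, involutive uninorm logic & permissive\\
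\hline
Any logic with contraction & dictatorial with mix, permissive without\\
\hline
\end{tabular}
\medskip
\caption{Instances of the classification.}\label{tab:summary}
\end{table}

\section{Judgment aggregation in commutative substructural logics}\label{sec:dichotomy}

The proof of the classification passes through the following notion.

\begin{definition}
A \emph{degree function} for $L$ is a map $d$ from formulas to $\{-\infty,0,1,+\infty\}$ such that:
\begin{itemize}
\item[(D1)] $d(\one)=0$, $d(\bot)=1$, and $d(\neg A)=1-d(A)$ for all $A$;
\item[(D2)] if an inconsistent multiset has no member of degree $-\infty$, then the degrees of its members are finite and sum to at most $1$.
\end{itemize}
\end{definition}

One may think of $d(A)$ as the number of opponents of $A$ that a society of two tolerates. The values $+\infty$ and $-\infty$ stand for unconditional acceptance and rejection.

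\begin{theorem}\label{th:main}
For a logic $L$ in the sense of Definition~\ref{def:logic}, the following are equivalent:
\begin{enumerate}
\item $L$ is not dictatorial;
\item some rational set contains $\bot^2$ and $\bot^3$;
\item $L$ has a degree function;
\item $L$ is permissive.
\end{enumerate}
\end{theorem}

To see that (4) implies (1), assign the majority rule of three individuals to every atom and restrict the resulting procedure to classical profiles. The implications from (1) to (2), from (2) to (3) and from (3) to (4) are Propositions~\ref{prop:pivot}, \ref{prop:degree} and \ref{prop:extend}.

\subsection{Procedures without a dictator}

\begin{proposition}\label{prop:pivot}
Let $F$ be an independent procedure on classical profiles under which no atom is constant. Then some individual decides all non-constant formulas, or every outcome contains $\bot^2$ and $\bot^3$.
\end{proposition}

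\begin{proof}
Call $S$ \emph{winning} for $A$ if $A$ is accepted at some classical profile with $N_A=S$, and hence at all such profiles. A non-constant formula $A$ is classically contingent, so every coalition occurs as $N_A$. For such $A$, a coalition $S$ is not winning for $A$ iff $N\setminus S$ is winning for $\neg A$. A \emph{border} of $A$ is a set $S\cap S'$, where $S$ is winning for $A$ and $S'$ is winning for $\neg A$. Every non-constant formula has a border.

Suppose first that two non-constant formulas $A_1,A_2$ with no common atom have disjoint borders $S_1\cap S_1'$ and $S_2\cap S_2'$. Let $A_3$ be an atom occurring in neither, with any border $S_3\cap S_3'$. Fix $k\in\{2,3\}$ and put
\[
C=A_1\otimes\dots\otimes A_k,\quad C'=\neg A_1\otimes\dots\otimes\neg A_k,\quad
S=\bigcap_{m\le k}S_m,\quad S'=\bigcap_{m\le k}S'_m .
\]
The classical truth values of the $A_m$ can be chosen independently. So there is a classical profile with $N_{A_m}=S_m$ for all $m\le k$. Its outcome contains these $A_m$, and hence $C$, while $N_C=S$. Thus $S$ is winning for $C$. In the same way $S'$ is winning for $C'$.

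The coalitions $S$ and $S'$ are disjoint. Take a classical profile in which the members of $S$ accept $A_1,\dots,A_k$, the members of $S'$ reject them all, and everybody else accepts $A_1$ and rejects $A_2$. Then $N_C=S$ and $N_{C'}=S'$, so the outcome contains $C$ and $C'$. Since $C,C'\vdash\bot^k$, it contains $\bot^k$. No classical set contains $\bot^k$, so by independence every outcome contains $\bot^k$. This gives the second alternative.

Suppose now that there are no such $A_1,A_2$. Call $i$ \emph{pivotal} for a non-constant $A$ if, for some $S\not\ni i$, exactly one of $S$ and $S\cup\{i\}$ is winning for $A$. If the winning one is $S\cup\{i\}$, then $\{i\}$ is a border of $A$. If it is $S$, then $\emptyset$ is a border. The latter is impossible, since we could take $A_1=A$ and a new atom as $A_2$.

Every non-constant formula has a pivotal individual. Let $i$ be pivotal for $A$ and $j$ for $B$, where possibly $A=B$. Choose an atom $q$ occurring in neither formula and an individual $l$ pivotal for $q$. The border $\{l\}$ of $q$ must meet both $\{i\}$ and $\{j\}$, so $i=j$. Hence there is a single individual on whose vote alone each non-constant formula depends. The dependence is positive, because $\emptyset$ is never a border. So this individual decides all non-constant formulas.
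\end{proof}

\begin{corollary}\label{cor:unanimity}
In every logic, an independent and unanimous procedure on classical profiles has an individual who decides all formulas.
\end{corollary}

\begin{proof}
Unanimity makes every classically contingent formula non-constant. It also puts $\neg(\bot^2)$ into every outcome. By Proposition~\ref{prop:pivot}, one individual decides all contingent formulas. On the remaining formulas, all individuals and the outcome agree.
\end{proof}

\subsection{Degree functions}

A single rational set with the right two members determines a degree function.

\begin{proposition}\label{prop:degree}
If a rational set $J$ contains $\bot^2$ and $\bot^3$, then $L$ has a degree function.
\end{proposition}

\begin{proof}
Write $A\preceq B$ if $A\otimes C\in J$ implies $B\otimes C\in J$ for all $C$. Write $A\approx B$ if $A\preceq B\preceq A$. The relation $\preceq$ is a preorder that contains $\vdash$ and is compatible with $\otimes$. Taking $C=\one$ shows that $J$ is upward closed under it. Moreover,
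\begin{equation}\label{eq:preorder}
A\preceq B\quad\text{iff}\quad A\otimes\neg B\notin J .
\end{equation}
From left to right, take $C=\neg B$ and use $B\otimes\neg B\notin J$. For the converse, suppose $A\otimes C\in J$ and $B\otimes C\notin J$. Then $\neg(B\otimes C)\in J$. Since $A\otimes C,\neg(B\otimes C)\vdash A\otimes\neg B$, we get $A\otimes\neg B\in J$.

By \eqref{eq:preorder}, $A\in J$ iff $\one\preceq A$. Also $\neg\neg A\preceq A$, so $\neg\neg A\approx A$. Using \eqref{eq:preorder} again, $A\preceq B$ iff $\neg B\preceq\neg A$. Since $\neg\one\approx\bot$, it follows that
\[
A\approx\one\ \text{ iff }\ \neg A\approx\bot,\qquad A\approx\bot\ \text{ iff }\ \neg A\approx\one .
\]
Let $H=\{A\in J\mid A\not\preceq\one\}$, and define
\[
d(A)=\begin{cases}
0&\text{if }A\approx\one,\\
1&\text{if }A\approx\bot,\\
+\infty&\text{if }A\in H,\\
-\infty&\text{if }A\notin J\text{ and }A\not\approx\bot.
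\end{cases}
\]
The first and third cases partition $J$, and the other two partition its complement. Condition (D1) follows from the equivalences above. For (D2) we need two facts.

\emph{(a) $\bot^2\in H$.} We have $\bot^2\in J$. If $\bot^2\preceq\one$, then $\bot^3\preceq\bot$. This is impossible, as $\bot^3\in J$ and $\bot\notin J$.

\emph{(b) If $A\in H$ and $d(B)\ne-\infty$, then $A\otimes B\in H$.} If $B\in J$, then $A\preceq A\otimes B$, and $H$ is upward closed. Otherwise $B\approx\bot$, so it is enough to show $A\otimes\bot\in H$. From $A\not\preceq\one$ and \eqref{eq:preorder} we get $A\otimes\bot\in J$. From $\bot^2\in J$ and \eqref{eq:preorder} we get $\bot\not\preceq\one$. As $\one\preceq A$, we have $\bot\preceq A\otimes\bot$, and therefore $A\otimes\bot\not\preceq\one$.

Now let $\Gamma$ have no member of degree $-\infty$. If it has a member of degree $+\infty$, or two occurrences of degree $1$, then $\bigotimes\Gamma\in H\subseteq J$ by (a) and (b). So $\Gamma$ is consistent. This proves (D2).
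\end{proof}

\subsection{Extending voting rules from the atoms}

We now use closure under substitution to pass from one degree function to arbitrary voting rules.

\begin{proposition}\label{prop:extend}
A logic with a degree function is permissive.
\end{proposition}

\begin{proof}
Let $d$ be a degree function, and let non-constant voting rules $W_p$ be given. Enumerate as $\varepsilon_1,\varepsilon_2,\dots$ the maps from atoms to $\{0,1\}$ that take the value $1$ finitely often. Let $\sigma_j$ substitute $\one$ for $p$ if $\varepsilon_j(p)=0$, and $\bot$ for $p$ otherwise. Substitution preserves inconsistency, so $d_j=d\circ\sigma_j$ is a degree function. It satisfies $d_j(p)=\varepsilon_j(p)$.

If the sequence $d_1(A),d_2(A),\dots$ has an infinite term, call $A$ \emph{high} or \emph{low} according to whether the first such term is $+\infty$ or $-\infty$. Otherwise call $A$ \emph{regular}. The value $d_j(A)$ depends only on the restriction of $\varepsilon_j$ to the atoms of $A$. Hence a regular $A$ determines a Boolean function $b_A$, depending on finitely many atoms, with $b_A(\varepsilon_j)=d_j(A)$ for all $j$. Negation exchanges high and low formulas, and $b_{\neg A}=1-b_A$ for regular $A$.

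For a Boolean function $b$, let $\mu(b)$ be the proportion of assignments on which it is $1$. Call $b$ a \emph{literal} if it is $b_p$ or $1-b_p$ for an atom $p$. Call $b$ \emph{large} if $\mu(b)>\frac12$, or if $\mu(b)=\frac12$ and $b(\varepsilon_1)=1$. Exactly one of $b$ and $1-b$ is large. Define
\[
W_A=\begin{cases}
\{S\mid S\subseteq N\}&\text{if $A$ is high},\\
\emptyset&\text{if $A$ is low},\\
W_p&\text{if $A$ is regular and } b_A=b_p,\\
W_p^\perp&\text{if $A$ is regular and } b_A=1-b_p,\\
\{S\mid S\ne\emptyset\}&\text{if $A$ is regular and $b_A$ is large but not a literal},\\
\{N\}&\text{otherwise}.
\end{cases}
\]
This family extends the given assignment and satisfies $W_{\neg A}=W_A^\perp$. Its rules are anonymous if the $W_p$ are. It remains to check the second condition of Lemma~\ref{lem:intersection}.

Let $A_1,\dots,A_k$ be inconsistent and let $S_m\in W_{A_m}$. Then no $A_m$ is low. Suppose that some $A_m$ is high, and take the least $j$ for which one of $d_j(A_1),\dots,d_j(A_k)$ is infinite. Each infinite value among these is the first infinite term of its sequence, so it is $+\infty$. This contradicts (D2) for $d_j$. Hence all $A_m$ are regular, and (D2) gives
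\[
b_{A_1}+\dots+b_{A_k}\le 1\quad\text{pointwise}.
\]

Call the index $m$ \emph{heavy} if $b_{A_m}$ is large or a literal. If $m$ is not heavy, then $S_m=N$. If $m$ is heavy, then $S_m\neq\emptyset$ and $\mu(b_{A_m})\ge\frac12$. So there are at most two heavy indices, and we are done unless there are exactly two, say $m$ and $m'$. In that case $b_{A_{m'}}=1-b_{A_m}$. These functions are not both large, so they are complementary literals. The two rules are then $W_p$ and $W_p^\perp$ for some $p$, and $S_m\cap S_{m'}\ne\emptyset$.
\end{proof}

This completes the proof of Theorem~\ref{th:main}. The construction has to work for all permissive logics at once, and it makes many formulas constant. Section~\ref{sec:canonical} gives more natural procedures for the logics below $\R$.

\subsection{The role of mix}

\begin{corollary}\label{cor:mix}
Let $L$ be a logic.
\begin{enumerate}
\item If $\bot^k\vdash\bot$ for some $k\ge2$, then $L$ is dictatorial. In particular, this holds if $L$ has weakening, mingle or mix.
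\item If $L$ has contraction, then $L$ is dictatorial iff it has mix.
\item If $L$ contains $\R$, then $L$ is dictatorial iff it has mingle.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) A rational set that contains $\bot^2$ and $\bot^3$ contains $\bot^k$ for all $k\geq 2$. So condition (2) of Theorem~\ref{th:main} fails.

(2) Suppose that $L$ lacks mix. Contraction gives $\bot^2\vdash\bot^k$ for all $k\ge2$, so $\{\bot^2,\bot^3\}$ is robustly consistent. Extend it to a maximal robustly consistent set $J$. If $A\notin J$, then $\Gamma,A^k\vdash\bot$ for some $k\ge1$ and some multiset $\Gamma$ from $J$. By contraction, $\Gamma\vdash\neg A$. By cut, $J\cup\{\neg A\}$ is robustly consistent, so $\neg A\in J$. Hence $J$ is rational, and Theorem~\ref{th:main} applies. The other direction is (1).

(3) Mix gives $A,\neg A,A,\neg A\vdash\bot$. Contraction gives $A,A,\neg A\vdash\bot$, and double negation gives $A,A\vdash A$. So mix and mingle are equivalent over $\R$.
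\end{proof}

\begin{example}
Contraction is needed in (2). The extension of $\MALL$ by $\bot^3\multimap\bot$ is dictatorial by (1). It is valid in the algebra of subsets of $\mathbb Z/2\mathbb Z$, with $\otimes$ as elementwise sum and $\bot=\{1\}$. Mix fails there, since $\bot^2=\{0\}$.
\end{example}

For the positive entries of Table~\ref{tab:summary}, let $\mathbf C_4$ be the chain $-\infty<0<1<+\infty$. Interpret $\one$ by $0$, $\bot$ by $1$, and $\otimes$ by addition, where $-\infty$ is absorbing and other sums above $1$ count as $+\infty$. This is a well-known De Morgan monoid \citep{MRW2019}, with $\neg x=1-x$. If $L$ is valid in $\mathbf C_4$, under some interpretation of any further connectives, then every valuation in $\mathbf C_4$ is a degree function. So $L$ is permissive. This covers $\R$ and its sublogics. It covers linear logic with exponentials, by putting ${!x}=\min(x,0)$. Since $\mathbf C_4$ is a chain, it also covers uninorm logic and involutive uninorm logic \citep{MetcalfeMontagna2007}.

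\section{Judgment aggregation in linear and relevant logics}\label{sec:canonical}

From now on the language is that of $\MALL$. We shall compute the rule for a formula from the rules for its parts. For use in Section~\ref{sec:complete}, we allow ballots on which an individual may be indifferent, as in \citet{May1952}.

\subsection{The algebra of voting rules}

Order the votes by ${-}<0<{+}$, and let negation exchange $-$ and $+$ and fix $0$. Define
\[
a*b=\begin{cases}
-&\text{if $a$ or $b$ is $-$},\\
0&\text{if both are $0$},\\
+&\text{otherwise}.
\end{cases}
\]
This operation is commutative, associative, idempotent and monotone. We treat two settings together.
\begin{itemize}
\item \emph{Two-valued ballots.} Here $V=\{-,+\}$, the set $N$ is finite, and $D=V^N$.
\item \emph{Three-valued ballots.} Here $V=\{-,0,+\}$, the set $N$ is finite or countably infinite, and $D$ consists of the vectors in $V^N$ with finitely many non-zero entries.
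\end{itemize}
Order and operations on $D$ are pointwise. The operation $*$ has a neutral vector $e$, which is constantly $+$ in the first setting and constantly $0$ in the second. Let $P\subseteq D$ be the set of vectors with at least one entry $+$. Checking one coordinate at a time gives
\begin{equation}\label{eq:pole}
x*y\notin P\quad\text{iff}\quad x\le -y .
\end{equation}

A \emph{judgment} for $L$ is a map $u$ from formulas to $V$ such that $u(\neg A)=-u(A)$, and $u(A_1)*\dots*u(A_k)\ne{+}$ whenever $A_1,\dots,A_k$ is inconsistent. In words, whoever supports a member of an inconsistent multiset also opposes a member. Two-valued judgments are just rational sets. A profile is a family $(u_i)_{i\in N}$ of judgments of which only finitely many are not constantly $0$. The individuals who hold these form the \emph{electorate}. We write $\mathbf u(A)\in D$ for the vector of votes on $A$.

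A voting rule is now an upward closed subset of $D$. For two-valued ballots this agrees with Section~\ref{sec:model}, once a vector is identified with its set of supporters. Writing $\up$ for upward closure, define
\[
X^\perp=\{x\mid -x\notin X\},\qquad X\otimes Y=\up\{x*y\mid x\in X,\ y\in Y\},\qquad X\multimap Y=(X\otimes Y^\perp)^\perp .
\]
The product has a direct meaning. The multiset $A,B,\neg(A\otimes B)$ is inconsistent, so $\mathbf u(A)*\mathbf u(B)\le\mathbf u(A\otimes B)$ by \eqref{eq:pole}. Thus $X\otimes Y$ is the smallest rule for which this inequality guarantees that $A\otimes B$ is accepted whenever $X$ accepts $A$ and $Y$ accepts $B$.

\begin{lemma}\label{lem:algebra}
In both settings the voting rules form a De Morgan monoid, with lattice operations $\cap$ and $\cup$, unit $\up e$, $\bot=P$, and negation $X\mapsto X^\perp$.
\end{lemma}

\begin{proof}
The upward closed sets form a bounded distributive lattice. They form a commutative monoid under $\otimes$, because $(D,*,e)$ is a commutative monoid and $*$ is monotone. Clearly $X^\perp$ is upward closed and $X^{\perp\perp}=X$.

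We have $x\in Y^\perp$ iff no $y\in Y$ satisfies $y\le-x$. By \eqref{eq:pole}, this says that $x*y\in P$ for all $y\in Y$. Hence $X\subseteq Y^\perp$ iff $X\otimes Y\subseteq P$. Therefore
\[
X\otimes Y\subseteq Z\quad\text{iff}\quad X\otimes Y\otimes Z^\perp\subseteq P\quad\text{iff}\quad X\subseteq Y\multimap Z .
\]
Also $P=(\up e)^\perp$, so $X\multimap P=X^\perp$. Finally, $X\subseteq X\otimes X$ because $x*x=x$.
\end{proof}

Contraction holds here because the same coalition can be counted twice.

\subsection{Canonical procedures}

An assignment $p\mapsto W_p$ of voting rules to the atoms extends uniquely to a valuation $A\mapsto W_A$ in the algebra of Lemma~\ref{lem:algebra}. The associated \emph{canonical procedure} accepts $A$ iff $\mathbf u(A)\in W_A$.

\begin{theorem}\label{th:sound}
Let $L\subseteq\R$. With two-valued or three-valued ballots, every canonical procedure maps every profile of judgments for $L$ to a set that is rational in $L$.
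\end{theorem}

\begin{proof}
The outcome is complete, since $W_{\neg A}=W_A^\perp$ and $\mathbf u(\neg A)=-\mathbf u(A)$. Let $A_1,\dots,A_k$ be inconsistent in $L$, and hence in $\R$. By Lemma~\ref{lem:algebra} and soundness, $W_{A_1}\otimes\dots\otimes W_{A_k}\subseteq P$. If all the $A_m$ were accepted, then $\mathbf u(A_1)*\dots*\mathbf u(A_k)$ would lie in $P$. Some individual would then violate the definition of a judgment.
\end{proof}

The consistency argument uses only the votes on $A_1,\dots,A_k$. It therefore also applies when individuals judge only a finite agenda closed under complements.

For two-valued ballots and anonymous rules, the procedure amounts to a computation with quotas. Let $n=|N|$. For $0\le r\le n-1$, let $Q_r$ accept a formula iff it has at most $r$ opponents. Then
\[
Q_r^\perp=Q_{n-1-r},\qquad Q_r\cap Q_s=Q_{\min(r,s)},\qquad Q_r\cup Q_s=Q_{\max(r,s)},
\]
and $Q_r\otimes Q_s$ is $Q_{r+s}$ if $r+s<n$, and $D$ otherwise. For $n=2$ the rules $\emptyset,Q_0,Q_1,D$ form $\mathbf C_4$.

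\begin{example}
Let $n\ge3$ be odd, and assign the majority rule $Q_{(n-1)/2}$ to every atom. This rule is self-dual. So every formula built from atoms by $\neg$, $\with$ and $\oplus$ is decided by majority, and we recover Porello's theorems that majority is consistent on the additive fragments of $\MALL$ and $\R$. For such formulas $A$ and $B$, the implication $A\multimap B$ requires unanimous support, while $A\otimes B$ requires one supporter.

In the discursive dilemma with three individuals, $p$ and $q$ have two supporters each and $p\otimes q$ has one. The group accepts all three formulas. At another profile it may accept $p\otimes q$ and reject $p$, which is consistent in $\R$.

The formula $p\otimes q\otimes r$ is always accepted. Every independent monotone procedure that uses majority on the atoms must do the same, because three majorities can have an empty intersection.
\end{example}

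\section{Relevant logic as the logic of voting rules}\label{sec:complete}

The algebra of voting rules was defined without reference to any logic. We now show that its multiplicative laws are exactly those of $\R$. Call a formula \emph{unit-free multiplicative} if it is built from atoms by $\otimes$, $\multimap$ and $\neg$.

\begin{theorem}\label{th:complete}
Let ballots be three-valued and let $N$ be countably infinite. A unit-free multiplicative formula $T$ is a theorem of $\R$ iff it is valid in the algebra of voting rules. Moreover, if $T\notin\R$ and $E\subseteq N$ is finite, then some canonical procedure accepts $\neg T$ at every profile whose electorate is contained in $E$.
\end{theorem}

Until the end of the proof, formulas are unit-free multiplicative and $\vdash$ refers to $\R$. A \emph{claim} is a pair $(x,A)$ with $x\in D$. It expresses that the votes $x$ should suffice to accept $A$. A \emph{clash} is a finite multiset of claims whose formulas are jointly inconsistent and whose vectors have a $*$-product outside $P$. A set of claims is \emph{coherent} if no clash can be formed from its members, with repetitions allowed. We build the rules by adding claims one step at a time.

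\begin{lemma}\label{lem:decide}
If $\mathcal C$ is coherent and $(x,A)$ is any claim, then $\mathcal C\cup\{(x,A)\}$ or $\mathcal C\cup\{(-x,\neg A)\}$ is coherent.
\end{lemma}

\begin{proof}
Suppose that both sets have a clash. Each clash uses the new claim. Let $\Gamma$ and $\Delta$ be the multisets of formulas of the remaining claims in the two clashes, and let $g$ and $h$ be the products of their vectors. Since $*$ is idempotent, there are $k,l\ge1$ with
\[
\Gamma,A^k\vdash\bot,\qquad g*x\notin P,\qquad \Delta,(\neg A)^l\vdash\bot,\qquad h*(-x)\notin P .
\]
Contraction gives $\Gamma\vdash\neg A$ and $\Delta,\neg A\vdash\bot$. By cut, $\Gamma,\Delta\vdash\bot$. By \eqref{eq:pole}, $g\le-x$, so $g*h\le(-x)*h$ and $g*h\notin P$. The remaining claims of the two clashes thus form a clash in $\mathcal C$, a contradiction.
\end{proof}

The next lemma is where indifference and the infinite pool are used. It splits a claim into two halves that can occur in a clash only together.

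\begin{lemma}\label{lem:split}
If $\mathcal C$ is finite and coherent and contains $(x,A\otimes B)$, then there are $y,z\in D$ such that $y*z\le x$ and $\mathcal C\cup\{(y,A),(z,B)\}$ is coherent.
\end{lemma}

\begin{proof}
Choose distinct $i,j\in N$ at which all vectors of $\mathcal C$ are $0$. Let $y$ and $z$ agree with $x$ outside $\{i,j\}$, and put
\[
(y_i,y_j)=(+,-),\qquad (z_i,z_j)=(-,+).
\]
Then $y*z$ is $-$ at $i$ and $j$ and agrees with $x$ elsewhere. So $y*z\le x$.

Suppose that the enlarged set has a clash. It must use a new claim. If it uses $(y,A)$, then it also uses $(z,B)$, since otherwise its product is $+$ at $i$. The converse follows by looking at $j$. So it uses both. Let $\Gamma$ be the formulas of its remaining claims, and $g$ the product of their vectors. Then $\Gamma,A^k,B^l\vdash\bot$ for some $k,l\ge1$, and $g*y*z\notin P$.

By contraction, $\Gamma,A\otimes B\vdash\bot$. The vector $g*x$ is $0$ at $i$ and $j$ and agrees with $g*y*z$ elsewhere, so $g*x\notin P$. The remaining claims together with $(x,A\otimes B)$ thus form a clash in $\mathcal C$, a contradiction.
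\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:complete}]
Theorems of $\R$ are valid by Lemma~\ref{lem:algebra}. Let $T\notin\R$, and let $x_0$ be $-$ on $E$ and $0$ elsewhere. The set $\{(x_0,\neg T)\}$ is coherent, since $(\neg T)^k\vdash\bot$ would give $T\in\R$ by contraction and double negation.

Starting from this set, go through the countably many claims $(x,A)$ in turn. Add $(x,A)$ or $(-x,\neg A)$ by Lemma~\ref{lem:decide}. If $(x,A)$ is chosen and $A$ is a product, also add the two claims given by Lemma~\ref{lem:split}. Every stage is finite and coherent, so the union $\mathcal C$ is coherent. Put
\[
X_A=\{x\mid(x,A)\in\mathcal C\}.
\]

The claims $(x,A)$ and $(-x,\neg A)$ form a clash, so exactly one of them lies in $\mathcal C$. Hence $X_{\neg A}=X_A^\perp$. Furthermore,
\begin{equation}\label{eq:closure}
\text{if } A_1,\dots,A_k\vdash B,\ \ x_m\in X_{A_m}\text{ for all }m,\ \text{ and } x_1*\dots*x_k\le y,\ \text{ then } y\in X_B .
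\end{equation}
Otherwise $(-y,\neg B)\in\mathcal C$, and by \eqref{eq:pole} this claim forms a clash with the claims $(x_m,A_m)$.

By \eqref{eq:closure}, each $X_A$ is upward closed, interderivable formulas have the same set, and $X_A\otimes X_B\subseteq X_{A\otimes B}$. Conversely, let $x\in X_{A\otimes B}$. Then $(x,A\otimes B)$ was chosen at its turn, and so it was split. Hence $x\in X_A\otimes X_B$. Finally, $A\multimap B$ is interderivable with $\neg(A\otimes\neg B)$, so $X_{A\multimap B}=X_A\multimap X_B$.

The assignment $W_p=X_p$ therefore gives $W_A=X_A$ for every unit-free multiplicative $A$. In particular $x_0\in W_{\neg T}$. Since $x_0\le e=-e$, we have $e\notin W_T$, so $T$ is not valid. If the electorate of a profile lies in $E$, then $\mathbf u(\neg T)\ge x_0$, and $\neg T$ is accepted.
\end{proof}

Porello calls a logic safe for a class of procedures if all of them preserve robust consistency. For canonical procedures, we can now locate the boundary.

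\begin{corollary}\label{cor:safe}
Let $L$ be a logic obtained from $\MALL$ by adding unit-free multiplicative axioms. Then $L$ is safe for the canonical procedures with three-valued ballots and a countably infinite pool iff $L\subseteq\R$.
\end{corollary}

\begin{proof}
One direction is Theorem~\ref{th:sound}. If $L\not\subseteq\R$, then one of the added axioms $T$ is not in $\R$. Fix a finite non-empty electorate of classical individuals. All of them accept $T$, but by Theorem~\ref{th:complete} some canonical procedure accepts $\neg T$. This formula is inconsistent in $L$.
\end{proof}

\begin{example}
Theorem~\ref{th:complete} has no analogue for two-valued ballots. Consider the sequent
\[
p\multimap p,\ p\multimap q,\ q\ \vdash\ (p\multimap p)\otimes q\otimes q .
\]
It holds for all two-valued rules. If $W_p\ne\emptyset$, then $e\in W_p$, so $W_{p\multimap q}\subseteq W_q$. If $W_p=\emptyset$, then $W_{p\multimap p}=D$, so the right side is $D$ unless $W_q=\emptyset$, in which case the left side is empty.

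Now take three-valued ballots and two individuals, with $W_p=\up(+,0)$ and $W_q=\up\{(+,-),(0,0)\}$. The left side contains $(0,-)$. The right side equals $W_q$, which does not. So the sequent is not provable in $\R$.
\end{example}

The restriction to multiplicative formulas is also needed. By idempotence of $*$, voting rules validate $((p\multimap (q\oplus r))\with(q\multimap r))\multimap(p\multimap r)$. This formula is known not to be a theorem of $\R$ \citep{Urquhart1972,DunnRestall2002}.

\section{Related work}\label{sec:related}

The programme of studying JA through structural rules is due to \citet{Porello2013,Porello2017}. So are robust consistency and the results on additive fragments from which we started. His negative results show that majority, or some member of a larger class of procedures, can fail. Theorem~\ref{th:main} concerns the existence of a procedure, and it covers every logic of Definition~\ref{def:logic}.

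Impossibility without unanimity goes back to \citet{Wilson1972} for preferences, and to \citet{PaulyVanHees2006} and \citet{Dietrich2006} for judgments. Playing two different pivotal individuals against each other, as in Proposition~\ref{prop:pivot}, is the method of \citet{Barbera1980}. \citet{Dietrich2007} and \citet{Wen2018} carry impossibility theorems to general monotonic and non-monotonic logics, and \citet{NagaiOno2026} prove one for modal agendas. \citet{NehringPuppe2007} and \citet{DokowHolzman2010} analyse finite agendas through their minimal inconsistent sets. \citet{Filmus2026} allows different individual and collective constraints, does not assume unanimity, and reduces the triviality of all procedures to the case of two voters. These works take the agenda and its constraints as given. Our dichotomy uses the closure of a logic under products and substitution, which is what turns one non-dictatorial procedure into an extension theorem for arbitrary rules.

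The closest positive result for a language with an implication is that of \citet{Dietrich2010}. He obtains consistent quota rules on agendas of subjunctive implications of a restricted form; for quota rules in general, see \citet{DietrichList2007}. Those rules respect unanimity. Ours allow arbitrary nesting of connectives, and by Corollary~\ref{cor:unanimity} they cannot respect it everywhere unless they are dictatorial on classical profiles. \citet{Herzberg2013} treats aggregators as homomorphisms from a power of an algebra of truth values. In our construction the rules themselves are the truth values, so different formulas receive different rules.

On the logical side, Lemma~\ref{lem:algebra} is an instance of the phase semantics of \citet{Girard1987}. The three votes form the three-element Sugihara monoid, and reversal of votes plays the part of the star operation of \citet{RoutleyMeyer1973}. \citet{Urquhart1972} proved the implicational fragment of $\R$ complete for semilattice models. Theorem~\ref{th:complete} uses one ordered semilattice and also covers $\otimes$ and the negation of $\R$. Its proof follows the step-by-step method of algebraic logic \citep{HirschHodkinson2002}. Our degree functions are a relaxed form of the homomorphisms onto $\mathbf C_4$ studied by \citet{Slaney1989}. Corollary~\ref{cor:mix}(3) parallels the theorem of \citet{MRW2019} that a variety of De Morgan monoids satisfies mingle unless it contains $\mathbf C_4$ or one other four-element algebra.

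\section{Conclusions and future work}\label{sec:conclusion}

For commutative logics below classical logic, independent aggregation on the whole language either forces a dictator on the atoms or permits any monotone non-constant rules on them. In the presence of contraction, mix separates the two cases. For logics below $\R$, the procedures come from an algebra of voting rules. With three-valued ballots and an infinite pool of voters, that algebra has the same unit-free multiplicative laws as $\R$.

Several questions remain open. We do not know whether every unit-free multiplicative non-theorem of $\R$ already fails for three-valued rules on some finite $N$. Nor have we axiomatised the laws of two-valued rules. Without contraction, condition (2) of Theorem~\ref{th:main} refers to rational sets, and a simple proof-theoretic equivalent would be useful. The proof of that theorem uses exchange, so it does not classify the extensions of the Lambek calculus. Finally, since unanimity has to fail somewhere, it is natural to ask for the maximal sets of formulas on which a non-dictatorial procedure can respect it.

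\end{document}
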